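# Testing Additivity under Sparse Designs: Two Components versus Three

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well additivity can be tested when the unknown design density is not bounded away from zero. The regression function and the design density on $[0,1]^d$ lie in sufficiently large Hölder balls of orders $\beta$ and $\gamma$. Under the hypothesis, the regression function is almost surely a sum of $q$ univariate functions, on which no separate smoothness bound is imposed. Alternatives are separated in the $L_2$-norm of the design. For $q=2$, Gaussian errors of known variance and $\beta\ge d/4$, the minimax separation rate is $n^{-\gamma/(2\gamma+6)}+n^{-2\beta/(4\beta+d)}$, up to a logarithmic factor. For $q\ge3$ the hypothesis is untestable: there is a fixed, infinitely smooth alternative against which no test has power above its level, at any sample size. We also find the rate under any given bound on the size of the components. The upper bounds are attained by a constrained projection statistic.

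*Key words:* Additive Models; Interactions; Minimax Testing; Sparse Designs; Untestability.

*Journal of Economic Literature Classification:* C12, C14

## 1 Introduction

Additive models are attractive because they can be estimated from data that fill the covariate space poorly. Such data also make additivity hard to check. Dette, von Lieres und Wilkau and Sperlich (2005) found that common tests lose level and power when regressors are correlated or observations are sparse.

Mammen and Sperlich (2010, 2022) responded with tests based on the smooth backfitting method of Mammen, Linton and Nielsen (1999). The statistic of the 2010 paper measures the distance from a nonparametric fit to the nearest additive function, weighted by the design density. Sparse regions receive little weight, and the tests do well in simulations. The theory, however, requires a design density that is bounded away from zero. Because the criterion discounts sparse regions, one may hope that smoothness of the density could replace this condition.

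In this paper we show how far that hope is justified. We assume Hölder smoothness of order $\beta$ for the regression function and of order $\gamma$ for the density, and we drop the lower bound on the density. The null model has $q$ univariate components, with no separate smoothness bound on them. The rates below hold up to logarithms, for Gaussian errors of known variance and $\beta\ge d/4$. We write $\tau_n=n^{-2\beta/(4\beta+d)}$ for the classical testing rate.

- (a) For two components the minimax separation rate is $n^{-\gamma/(2\gamma+6)}+\tau_n$. With two covariates and the orders $\beta=2$, $\gamma=1$ used by Mammen and Sperlich (2010), this is $n^{-1/8}$ in place of $n^{-2/5}$.
- (b) For three or more components no test is uniformly consistent, even at a fixed separation. This remains true for infinitely smooth densities, noiseless responses and a single bivariate product interaction.
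- (c) If the hypothesis also bounds the components by a fixed constant, the rate is $n^{-\gamma/(2\gamma+2)}+\tau_n$ for every $q\ge2$. Our main theorem covers all bounds, including those that grow with $n$.

The rate $\tau_n$ goes back to Ingster; see Ingster and Suslina (2003). Minimax tests of additivity with separation in the Lebesgue norm are due to Abramovich, De Feis and Sapatinas (2009). Härdle, Sperlich and Spokoiny (2001) and Fan and Jiang (2005) obtain optimal rates for hypotheses on one component of an additive model. Among recent work, Cho and Liu (2026) test interactions at nearly optimal rates under a uniform design. Ferrere, Gamboa and Loubes (2026) show that design smoothness can govern additive estimation in classes coupled to the design, for densities bounded away from zero. We know of no earlier minimax rate for additivity testing over smooth densities that may vanish.

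The argument that a limit of null distributions cannot be detected is classical; see Romano (2004). Conditional independence is untestable in general (Shah and Peters, 2020), but becomes testable under smoothness (Neykov, Balakrishnan and Wasserman, 2021). Result (b) shows that smoothness of the regression function and the density does not rescue additivity.

Our constructions borrow three ideas. Long alternating paths govern sums of two function spaces (Marshall and O'Farrell, 1983). In three variables, representing even the indicator of a point may require unbounded summands (Kłopotowski, Nadkarni and Bhaskara Rao, 2004), and our doubling chain is a smooth, weighted version of this phenomenon. Information about hidden signs is limited by percolation (Abbe and Boix-Adserà, 2020). What is new is their combination into statistical lower bounds, and the approximation inequalities which show that these bounds are sharp.

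Section 2 gives the approximation inequalities. Section 3 contains the test and the lower bounds, and Section 4 describes the least favorable designs. Section 5 sums up. Assumptions and proofs are collected in the appendices.

## 2 Additive Approximation under Sparse Designs

We observe i.i.d. copies $(X^i,Y^i)$, $i=1,\dots,n$, of
$$Y=m(X)+\varepsilon,$$
where $X$ has law $P$ with density $p$ on $[0,1]^d$. The norms of $L_2(P)$ and of its empirical counterpart are $\|\cdot\|_p$ and $\|\cdot\|_n$. Fix $2\le q\le d$. A function is called additive if it has the form $g(x)=\sum_{j=1}^q g_j(x_j)$. For $1\le V<\infty$ put
$$D_V=\inf\{\|m-g\|_p:\ g\text{ additive},\ |g_j|\le V\text{ for all }j\},\qquad D_\infty=\inf_V D_V .$$
By truncation, $D_\infty$ is the distance from $m$ to the additive functions with square integrable components. It is the population version of the smooth backfitting criterion.

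We consider
$$H_0(V):\quad m(X)=\sum_{j=1}^q g_j(X_j)\ \text{ a.s., with }|g_j|\le V, \tag{1}$$
$$H_1(\rho):\quad D_\infty\ge\rho . \tag{2}$$
For $V=\infty$ the components in (1) are arbitrary bounded functions. The case $q=d$ is pure additivity. For $q<d$ the hypothesis also excludes the remaining covariates.

We normalize $|m|\le1$. If $p$ is positive everywhere, an additive $m$ has components that are as smooth as $m$ and bounded by 2, so a bound $V\ge2$ plays no role. If $p$ vanishes somewhere, large components may cancel on its support. Our first result measures the cost of forbidding this.

**Theorem 2.1.** *Assume (A1) and (A2).*

*(i) If $q=2$, then $D_V^2\le C\,(D_\infty^2+V^{-\gamma-1})$ for all $V\ge1$.*

*(ii) For each finite $V\ge1$ there is a pair $(m,p)$ in $H_0(\infty)$ with $D_V^2\ge cV^{-\gamma-1}$ if $q=2$, and with $D_V^2\ge c$ if $q\ge3$.*

Next we pass to a finite-dimensional class. Let $W\ge1$, and let $K,K'$ be positive integers with $K$ dividing $K'$. Divide $[0,1]$ into $K$ equal *coarse* intervals and into $K'$ equal *fine* intervals. Let $\mathcal G$ consist of the functions $\sum_{j\le q}\{u_j(x_j)+v_j(x_j)\}$ such that

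- $u_j$ is constant on each coarse interval, and $|u_j|\le W$;
- $v_j$ is a polynomial of degree less than $\beta$ on each fine interval, and $|v_j|\le B$.

The constant $B$ depends only on $\beta$ and is fixed in Appendix B.2. The set $\mathcal G$ is compact and convex. Put
$$\Delta=\min_{g\in\mathcal G}\|m-g\|_p,\qquad \Delta_n=\min_{g\in\mathcal G}\|m-g\|_n .$$

**Theorem 2.2.** *Under (A1) and (A2),*
$$D_\infty^2\le\Delta^2\le C\{D_W^2+W^2K^{-\gamma}+(K')^{-2\beta}\}, \tag{3}$$
$$E(\Delta_n-\Delta)^2\le C\,(W^2K+K')/n . \tag{4}$$

## 3 Testing Additivity under Sparse Designs

For $1\le V\le\infty$ define
$$W=\begin{cases}\min\{V,\ n^{\gamma/((\gamma+1)(\gamma+3))}\},& q=2,\\ \min\{V,\ n^{\gamma/(2\gamma+2)}\},& q\ge3,\end{cases}
\qquad \psi_n(V)=W\,n^{-\gamma/(2\gamma+2)} . \tag{5}$$
In particular, $\psi_n(\infty)=n^{-\gamma/(2\gamma+6)}$ for $q=2$, and $\psi_n(\infty)=1$ for $q\ge3$.

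We form $\mathcal G$ with this $W$, with $K=\lceil n^{1/(\gamma+1)}\rceil$, and with $K'$ the smallest multiple of $K$ that is at least $n^{1/(2\beta+1)}$. Let $J=\lceil n^{2/(4\beta+d)}\rceil$ and divide $[0,1]^d$ into $J^d$ equal cubes. Let $\Pi$ be the least squares projection matrix for functions that are polynomials of degree less than $\beta$ on each cube, and let $\widehat m=\Pi Y$.

As in Mammen and Sperlich (2010), we project the unrestricted fit onto additive functions, but we constrain the projection:
$$T_n=\min_{g\in\mathcal G}\|\widehat m-g\|_n^2-\frac1n\sum_{i=1}^n\Pi_{ii}\,\sigma^2(X^i). \tag{6}$$
Here $\sigma^2(x)=E[\varepsilon^2\mid X=x]$. The minimization is a convex program.

**Theorem 3.1.** *Assume (A1)–(A3), with $\sigma^2$ known, and put $\epsilon_n=\psi_n(V)+\tau_n$. There is a random variable $R_n\ge0$ with $ER_n\le C\epsilon_n^2$ such that*
$$\tfrac14D_\infty^2-R_n\le T_n\le CD_V^2+R_n . \tag{7}$$
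*If $\sigma^2$ is unknown, omit the last term in (6) and take $J=\lceil n^{1/(2\beta+d)}\rceil$. Then the same statement holds with $\epsilon_n=\psi_n(V)+n^{-\beta/(2\beta+d)}$.*

By Markov's inequality, for each $\alpha\in(0,1)$ there are constants $A,A'$ with the following property. The test that rejects for $T_n>A\epsilon_n^2$ has rejection probability at most $\alpha$ whenever $D_V\le\epsilon_n$, and at least $1-\alpha$ whenever $D_\infty\ge A'\epsilon_n$. It therefore keeps its level under approximate additivity as well.

Let $\rho_n(V)$ be the infimum of all $\rho$ for which some test of (1) against (2) has maximal error probabilities summing to at most $1/2$. Both maxima run over pairs $(m,p)$ satisfying (A1) and (A2).

**Theorem 3.2.** *Assume (A1), (A2), (A4) and $\beta\ge d/4$. For $n\ge n_0$ and all $1\le V\le\infty$,*
$$c\,\{(\log n)^{-3/2}\psi_n(V)+\tau_n\}\ \le\ \rho_n(V)\ \le\ C\,\{\psi_n(V)+\tau_n\}.$$
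*The constants $c$, $C$ and $n_0$ do not depend on $V$.*

For $q=2$ and $V=\infty$, the classical exponent thus survives if and only if $\gamma\ge12\beta/d$. For fixed finite $V$ it survives if and only if $\gamma\ge4\beta/d$. Table 1 gives the case $\beta=2$, $\gamma=1$. By Theorem 3.1, the rates in its last two columns are also attained with unknown heteroscedastic variance.

| | classical rate $\tau_n$ | fixed finite $V$ | $V=\infty$ |
|---|---|---|---|
| $d=q=2$ | $n^{-2/5}$ | $n^{-1/4}$ | $n^{-1/8}$ |
| $d=q=3$ | $n^{-4/11}$ | $n^{-1/4}$ | $1$ |

*Table 1: Separation rates for $\beta=2$, $\gamma=1$, up to logarithms.*

The lower bound involving $\psi_n$ uses only one regression function,
$$m^*(x)=\chi(x_1)\chi(x_2).$$
Here $\chi$ is a fixed $C^\infty$ function with values in $[0,1]$, equal to 1 on $[0,1/3]$ and to 0 on $[2/3,1]$. That bound therefore also applies when the alternative is restricted to one bivariate interaction, as in the model $m_{12}(x_1,x_2)+m_3(x_3)$ simulated by Mammen and Sperlich (2010).

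For $q\ge3$ and $V=\infty$ the logarithm disappears, and a single alternative defeats all tests.

**Theorem 3.3.** *Let $q\ge3$. There are $C^\infty$ densities $p_1,p_2,\dots,p_\infty$ satisfying (A1), with $p_k\to p_\infty$ uniformly together with each derivative, such that:*

*(i) for finite $k$, the function $m^*$ agrees on the support of $p_k$ with $g_1(x_1)+g_2(x_2)+g_3(x_3)$ for some $C^\infty$ functions $g_j$;*

*(ii) $D_\infty>0$ at $(m^*,p_\infty)$.*

*Let the errors be independent of $X$, with any fixed centered law, possibly $\varepsilon=0$. For every $n$, a test that has level $\alpha$ at all $(m^*,p_k)$, $k<\infty$, has power at most $\alpha$ at $(m^*,p_\infty)$.*

Exact zeros of the density are not essential if one asks whether an additive model is a good approximation.

**Corollary 3.1.** *Restrict (A1) to strictly positive densities, with no common lower bound.*

*(i) The lower bound of Theorem 3.2 remains valid if (1) is replaced by $D_V\le\epsilon$. Here $\epsilon>0$ is arbitrary and may depend on $n$.*

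*(ii) If $q\ge3$, then under (A2) and (A4) every estimator $\widehat D$ satisfies $\sup_{m,p}E|\widehat D-D_\infty|\ge c$ for every $n$.*

The limit theorems of Mammen and Sperlich (2010) concern a fixed positive density and do not conflict with these results. Our results limit what any method can achieve uniformly over smooth designs.

## 4 The Least Favorable Designs

A *node* is an open interval on one of the coordinate axes. Different nodes on the same axis have disjoint closures. *Marked* nodes lie in $(0,1/3)$ and all others lie in $(2/3,1)$. A *box* $e=I_{e1}\times\dots\times I_{ed}$ is a product of nodes. On a box, $m^*$ has a constant value $m_e$. This value is 1 if the first two nodes are both marked, and 0 otherwise.

Fix a $C^\infty$ probability density $\kappa$ on $\mathbb R$ with support $[0,1]$, and let $\kappa_I$ be its affine rescaling to a density on $I$. Weights $w_e\ge0$ with sum 1 define the design
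$$p(x)=\sum_e w_e\prod_{j=1}^d\kappa_{I_{ej}}(x_j). \tag{8}$$
For an assignment $z$ of real numbers to the nodes, put
$$r_e=m_e-\sum_{j\le q}z(I_{ej}),\qquad \mathcal E(z)=\sum_e w_er_e^2 .$$
Given an additive $g$, take $z(I)=\int g_j\kappa_I$ for each node $I$ on axis $j\le q$. Jensen's inequality gives
$$\|m^*-g\|_p^2\ge\mathcal E(z). \tag{9}$$
Conversely, if all $r_e$ vanish for some bounded $z$ with $|z|\le V$, then $H_0(V)$ holds.

Let $c_0=1/100$. Unless stated otherwise, a node is unmarked and has length $c_0$. Axis 1 has a node $a$, and each axis $j\ge2$ has a reference node $o_j$. A box uses $o_j$ whenever no other node on axis $j$ is named. All weight not otherwise assigned goes to the *base box* $a\times o_2\times\dots\times o_d$.

### 4.1 Forcing a large difference

Each of the following two devices forces the first component to differ by $N$ between $a$ and another node $b$ on axis 1.

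*The staircase* ($q=2$). Take nodes $a=I_0,I_1,\dots,I_{4N}=b$, with $I_i$ on axis 1 for even $i$ and on axis 2 for odd $i$. The inner nodes have length $c_0/N$, and $I_i$ is marked if $i\equiv1$ or $2\pmod 4$. Any two consecutive nodes form a box of weight $c_0N^{-\gamma-2}$.

*The doubling chain* ($q\ge3$). For $i\ge0$ take nodes $s_i,t_i,t_i'$ on axes 1, 2, 3, each of length $c_0(i+1)^{-2}$. Of these only $s_0$ is marked. Take one further marked node $o'$ on axis 2. The boxes $(a,o',o_3)$ and $(s_0,o',o_3)$ have weight $c_0$. Stage $i$ consists of the boxes
$$(s_i,t_i,o_3),\qquad (s_i,o_2,t_i'),\qquad (s_{i+1},t_i,t_i'),$$
each of weight $c_0 2^{-i}$. The chain of length $k\ge0$ contains the stages $i<k$. For this chain put $b=s_k$ and $N=2^k$.

**Proposition 4.1.** *For either device, all residuals of its boxes and of the base box vanish for some $z$ with $|z|\le N$, $z(a)=z(o_j)=0$ and $z(b)=N$. For every $z$,*
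$$|z(b)-z(a)-N|\le C\,\mathcal E(z)^{1/2}\times\begin{cases}N^{(\gamma+3)/2}&\text{for the staircase},\\ N&\text{for the doubling chain}.\end{cases} \tag{10}$$

### 4.2 Hiding a connection

We now add a *switch* between $a$ and $b$, and give $b$ length $c_0$. A closed switch pushes $z(a)$ and $z(b)$ together, in conflict with (10). An open switch imposes no constraint. The sample will not reveal which is the case.

Let $\ell$ be the smallest odd integer with $\ell\ge2\log_2n$, and put
$$M=\lceil n^{1/(\gamma+1)}/\ell\rceil,\qquad \delta=c_0/(\ell M),\qquad w=\delta^{\gamma+2}.$$
There are $\ell$ layers. Odd layers lie on axis 2 and even layers on axis 1. Each layer consists of $M$ *pairs* $v=\{v^0,v^1\}$ of unmarked nodes of length $\delta$. Each pair has a hidden bit $\omega_v$, and the node $v^i$ has *color* $i+\omega_v$ modulo 2. For $\theta\in\{0,1\}$ we add the following boxes:

- a box of weight $w$ for any two nodes of equal color in consecutive layers;
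- a box of weight $Mw$ joining $a$ to each node of color 0 in layer 1;
- a box of weight $Mw$ joining $b$ to each node of color $\theta$ in layer $\ell$.

The function $m^*$ vanishes on all these boxes. Call the resulting density $p_{\omega,\theta}$. Let $Q_\theta$ be the law of $(X^1,\dots,X^n)$ when the bits are drawn independently and uniformly.

**Proposition 4.2.** *For either device and $n\ge n_0$:*

*(i) if $\theta=1$, then $(m^*,p_{\omega,\theta})$ satisfies $H_0(N)$;*

*(ii) if $\theta=0$, then $|z(b)-z(a)|\le Cn^{\gamma/(2\gamma+2)}(\log n)^{3/2}\mathcal E(z)^{1/2}$ for every $z$;*

*(iii) the total variation distance between $Q_0$ and $Q_1$ is at most $1/n$.*

## 5 Conclusions

Smoothness of the design density only partly replaces a lower bound on it. With two components, additivity remains testable at a polynomial rate, whose exponent we have determined. With three it becomes untestable, and a bound on the components restores a polynomial rate. The difference comes from Theorem 2.1. Two components can be shrunk by a common contraction, whereas three can double a discrepancy at each step of a chain.

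Our lower bounds concern hypotheses that constrain the smoothness of the regression function. They do not apply to the narrower hypothesis that each component lies in a fixed Hölder ball. The test is tuned to known smoothness parameters, and its critical value is conservative. Adaptation, bootstrap calibration and the exact power of the logarithm remain open.

## A Assumptions

For $s>0$ let $k=\lceil s\rceil-1$. The class $\Sigma(s,L)$ contains the functions on $[0,1]^d$ whose partial derivatives of order at most $k$ are bounded by $L$, and whose derivatives of order $k$ are Hölder continuous with exponent $s-k$ and constant $L$.

(A1) The density $p$ belongs to $\Sigma(\gamma,L)$, where $\gamma>0$. It may vanish.

(A2) The function $m$ belongs to $\Sigma(\beta,L)$, where $\beta>0$, and $|m|\le1$.

(A3) $E[\varepsilon\mid X]=0$ and $E[\varepsilon^4\mid X]\le L$.

(A4) The error $\varepsilon$ is standard normal and independent of $X$.

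Throughout, $L\ge L_0(d,\beta,\gamma)\ge3$ is large enough for the classes to contain the examples of Section 4. The positive constants $c$, $C$ and $n_0$ depend only on $d,\beta,\gamma,L$ and may change from line to line. Lebesgue measure is written $|\cdot|$.

## B Proofs

We use the following standard inequality of Remez type.

**Lemma B.1.** *Let $Q\subset[0,1]^d$ be an axis-parallel cube or segment of side $h$. Let $F\subset Q$ satisfy $|F|\ge\eta|Q|$, with measure taken in the dimension of $Q$. For $f\in\Sigma(s,L)$ and any polynomial $T$ of degree less than $s$,*
$$\sup_Q|f-T|\le\frac{C}{|F|}\int_F|f-T|+CLh^s,$$
*where $C$ depends only on $d,s,\eta$.*

*Proof.* The polynomials of degree less than $s$ with supremum norm 1 on the unit cube form a compact set, and each has a zero set of measure zero. Hence there is $t>0$ with $|\{|T|\le t\}|\le\eta/2$ for all of them. The mean of $|T|$ over any set of measure at least $\eta$ is then at least $t/2$. Scaling gives the claim for $f=0$. In general, approximate $f$ on $Q$ by its Taylor polynomial. ∎

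For the density we obtain in particular
$$\int_Qp\le C\int_Fp+Ch^\gamma|Q| . \tag{11}$$

### B.1 Proof of Theorem 2.1

(i) Write an additive function with bounded components as $g=f_1(x_1)-f_2(x_2)$, and put $r=m-g$. Since $D_V\le1$, we may assume $k=\lfloor V/24\rfloor\ge1$. Call $t\in\mathbb R$ *heavy* if
$$|\{x_1:|f_1(x_1)-t|\le2\}|>1/(2k).$$
Take a maximal set of heavy points with mutual distances greater than 4. It has fewer than $2k$ elements. Let $H$ be the union of the closed intervals of radius 6 around these points. Then $|H|\le24k$, and $H$ contains $[t-2,t+2]$ for every heavy $t$.

Put $\phi(t)=|H\cap(-\infty,t]|$ and $\tilde g=\phi(f_1)-\phi(f_2)$. The components of $\tilde g$ are bounded by $V$. As $\phi$ is nondecreasing and 1-Lipschitz, $\tilde g$ lies between 0 and $g$. Hence $|m-\tilde g|\le\max(|r|,1)$. If $|r|\le1$, then $|f_1-f_2|\le2$. If in addition $f_2(x_2)$ is heavy, then $\tilde g=g$. Therefore
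$$\|m-\tilde g\|_p^2\le\|r\|_p^2+P\{|r(X)|\le1,\ f_2(X_2)\text{ not heavy}\}. \tag{12}$$

Fix $x_2,\dots,x_d$ with $f_2(x_2)$ not heavy. The set $U=\{x_1:|r(x)|\le1\}$ has measure at most $1/(2k)$. Divide $[0,1]$ into $k$ equal intervals $I$. Lemma B.1 applies with $F=I\setminus U$, on which $r^2>1$, and gives
$$\int_{I\cap U}p\,dx_1\le|I\cap U|\Big(Ck\int_{I\setminus U}p\,dx_1+Ck^{-\gamma}\Big)\le C\int_Ir^2p\,dx_1+Ck^{-\gamma}|I\cap U| .$$
Sum over $I$ and integrate over the other coordinates. The probability in (12) is then at most $C\|r\|_p^2+Ck^{-\gamma-1}$. Taking the infimum over $g$ proves (i).

(ii) Use $m^*$ and the appropriate device of Section 4.1, without a switch and with $4V\le N\le8V$. By Proposition 4.1, $H_0(\infty)$ holds. If $|g_j|\le V$, the assignment in (9) satisfies $|z|\le V$, so $|z(b)-z(a)-N|\ge N/2$. Now apply (9) and (10). ∎

### B.2 Proof of Theorem 2.2

The first inequality in (3) is clear. For the second, take an additive $g$ with $|g_j|\le W$, and put $r=m-g$ and $e^2=\|r\|_p^2+W^2K^{-\gamma}$.

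*Step 1: the coarse part.* On each coarse interval let $u_j$ be a median of $g_j$ under Lebesgue measure. Put $u=\sum_ju_j$. Consider a coarse cube $Q$ on which $u=t>2$. We have $g\ge t$ on a fraction at least $2^{-q}$ of $Q$, and there $|r|\ge t/2$. By (11) and $t\le qW$,
$$t^2P(Q)\le C\int_Qr^2p+CW^2K^{-\gamma}|Q| .$$
The case $t<-2$ is symmetric. Summing over cubes gives
$$E[u(X)^2\,1\{|u(X)|>2\}]\le Ce^2 . \tag{13}$$

*Step 2: bounding the remainder.* Let $A_j=\{x:|g_j(x_j)-u_j(x_j)|>4\}$. Consider a segment on which $x_j$ runs through a coarse interval and the other coordinates are fixed. On it, $y=\sum_{l\ne j}g_l$ is constant.

Suppose $|r|\le1$ on more than half of the segment. Then $|g_j+y|\le2$ on more than half of it, so $|u_j+y|\le2$. At each point of $A_j$ on the segment we thus have $|g|>2$, and hence $|r|>1$. Otherwise $|r|>1$ on at least half of the segment, and (11) applies with this set as $F$.

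In both cases the integral of $p1_{A_j}$ over the segment is at most $C\int r^2p\,dx_j+CK^{-\gamma-1}$. Summing and integrating gives $P(A_j)\le Ce^2$.

Put $f_j=(g_j-u_j)1\{|g_j-u_j|\le4\}$ and $r'=m-u-\sum_jf_j$. Outside $\bigcup_jA_j$ we have $r'=r$, and everywhere $|r'|\le1+4q+|u|$. With (13) we get $\|r'\|_p^2\le Ce^2$.

*Step 3: the fine part.* Let $h=1/K'$ and $\eta=1/(2q+2)$. For a fine interval $I$, let $t_{j,I}$ be the infimum of all $t$ for which some polynomial of degree less than $\beta$ is within $t$ of $f_j$ on a fraction at least $1-\eta$ of $I$. Then $t_{j,I}\le4$. On $I$, choose $v_j$ as such a polynomial for $t=t_{j,I}+h^\beta$. We have $|v_j|\le9$ on at least half of $I$. By Lemma B.1, $|v_j|\le B$ on $I$ for some $B$ depending only on $\beta$. This fixes $B$. With $v=\sum_jv_j$ we have $u+v\in\mathcal G$.

Let $Q=I_1\times\dots\times I_d$ be a fine cube, and choose a quantile $t_Q$ with
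$$|Q\cap\{|r'|>t_Q\}|\le\eta|Q|\le|Q\cap\{|r'|\ge t_Q\}| .$$
By Fubini's theorem, for each $j\le q$ some segment across $Q$ in direction $j$ has $|r'|\le t_Q$ outside a fraction $\eta$. Along it, $f_j$ equals $m-r'$ plus a constant. Taylor expansion of $m$ gives $t_{j,I_j}\le t_Q+Ch^\beta$.

It follows that $|m-u-v|\le(q+1)t_Q+Ch^\beta$ on a fraction at least $1-(q+1)\eta=1/2$ of $Q$. On $Q$, the function $u+v$ is a polynomial of degree less than $\beta$. So Lemma B.1 gives
$$\sup_Q|m-u-v|\le C(t_Q+h^\beta).$$
By (11) and $t_Q\le CW$,
$$t_Q^2P(Q)\le C\int_Q(r')^2p+CW^2h^\gamma|Q| .$$
Summing over $Q$ yields $\|m-u-v\|_p^2\le C(e^2+h^{2\beta})$. This proves (3).

*Step 4: proof of (4).* Let the vector $\Phi(x)$ list the following functions:

- the function $m(x)$;
- the indicators of the coarse intervals on the axes $j\le q$, multiplied by $W\sqrt K$;
- the monomials of degree less than $\beta$ on each fine interval of these axes, rescaled to supremum norm 1 in the local coordinate and multiplied by $\sqrt{K'}$.

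Every $m-g$ with $g\in\mathcal G$ equals $\vartheta^T\Phi$ for a vector $\vartheta$ of Euclidean norm at most $C$. Moreover $|\Phi(x)|^2\le C(W^2K+K')$.

Let $g^*$ attain $\Delta$ and put $r^*=m-g^*$. With $P_n$ the empirical measure, define
$$Z=\sup_{g\in\mathcal G}|(P_n-P)[r^*(m-g)]| .$$
Then $Z\le C|(P_n-P)[r^*\Phi]|$, so $EZ^2\le C\Delta^2(W^2K+K')/n$.

If $\Delta=0$, then $\Delta_n=0$ almost surely. Otherwise put $\zeta=Z/\Delta$. We have
$$\Delta_n\le\|r^*\|_n\le(\Delta^2+Z)^{1/2}\le\Delta+\zeta .$$
Convexity of $\mathcal G$ gives $P[r^*(m-g)]\ge\Delta^2$ for every $g\in\mathcal G$. By the Cauchy–Schwarz inequality, $\Delta_n(\Delta+\zeta)\ge\Delta^2-\Delta\zeta$. Hence $\Delta_n\ge\Delta-2\zeta$, and (4) follows. ∎

### B.3 Proof of Theorem 3.1

Since $d\ge2$, we have $n^{-2\beta/(2\beta+1)}\le\tau_n^2$. In both versions of the theorem, the choices of $K$ and $K'$ therefore give
$$W^2K^{-\gamma}+(K')^{-2\beta}+(W^2K+K')/n\le C\epsilon_n^2 .$$
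Also $D_W^2\le C(D_V^2+\psi_n(V)^2)$. This is trivial if $W=V$. If $W<V$ and $q=2$, it follows from Theorem 2.1, because then $W^{-\gamma-1}=\psi_n(V)^2$. If $W<V$ and $q\ge3$, it holds because $\psi_n(V)=1$. By (3),
$$D_\infty^2\le\Delta^2\le C(D_V^2+\epsilon_n^2). \tag{14}$$

Put $S=\min_{g\in\mathcal G}\|\Pi m-g\|_n$. Taylor expansion gives $\|\Pi m-m\|_n\le CJ^{-\beta}\le C\epsilon_n$ for every design. By (4), $E(S-\Delta)^2\le C\epsilon_n^2$.

Condition on the design. The vectors $\Pi m-g$, $g\in\mathcal G$, lie in a linear space of dimension at most $CK'$. Let $\xi$ be the empirical norm of the projection of $\Pi\varepsilon$ onto this space. Then $E\xi^2\le CK'/n$.

Let $U$ be $\|\Pi\varepsilon\|_n^2$ minus the centering term in (6). It has conditional mean zero. By (A3), its conditional variance is at most
$$Cn^{-2}\sum_{i,l}\Pi_{il}^2\le CJ^d/n^2\le C\tau_n^4 .$$
In the version without centering, take $U=\|\Pi\varepsilon\|_n^2$, so that $EU\le CJ^d/n$. In both versions $E|U|\le C\epsilon_n^2$.

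Expanding $\|\Pi m-g+\Pi\varepsilon\|_n^2$ and minimizing over $g$ gives
$$\tfrac12S^2-2\xi^2-|U|\le T_n\le2S^2+\xi^2+|U| .$$
Combine this with (14) and with
$$\tfrac12\Delta^2-(S-\Delta)^2\le S^2\le2\Delta^2+2(S-\Delta)^2 .$$
We obtain (7) with $R_n=4(S-\Delta)^2+2\xi^2+|U|+C\epsilon_n^2$. ∎

### B.4 Proof of Propositions 4.1 and 4.2

*The designs satisfy (A1).* On each axis the nodes have total length at most $10c_0$, so they can be placed as required. The boxes other than the base box have total weight at most $10c_0$. The base box thus has weight at least $1/2$.

Let $h_e$ be the shortest side of $e$. In every case
$$w_e\le C|e|\,h_e^\gamma .$$
For the base box, the staircase and the inner boxes of the switch this is immediate. For the doubling chain it follows from $2^{-i}\le C(i+2)^{-6-2\gamma}$. For the end boxes of the switch it follows from $Mw\le\delta^{\gamma+1}$.

So the derivatives of order $k\le\lceil\gamma\rceil$ of the term $e$ in (8) are bounded by $Ch_e^{\gamma-k}$. Each term lies in $\Sigma(\gamma,C)$. The supports are disjoint, so $p\in\Sigma(\gamma,2C)$.

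*Proposition 4.1, staircase.* We have $m_e=1$ exactly on the $N$ boxes formed by $I_{4i+1}$ and $I_{4i+2}$. All residuals vanish if the values at $I_{4i},I_{4i+1},I_{4i+2},I_{4i+3}$ are $i,\ -i,\ i+1,\ -i-1$.

For general $z$, the alternating sum of the $4N$ residuals equals $\pm\{z(b)-z(a)-N\}$. The Cauchy–Schwarz inequality bounds its square by $4N\cdot c_0^{-1}N^{\gamma+2}\mathcal E(z)$.

*Proposition 4.1, doubling chain.* All residuals vanish for $z(s_i)=2^i$, $z(t_i)=z(t_i')=-2^i$, and $z=0$ at the other nodes. For general $z$ put $y_i=z(s_i)-z(a)$. Direct substitution gives
$$y_0-1=r_{(a,o',o_3)}-r_{(s_0,o',o_3)},$$
$$y_{i+1}-2y_i=r_{(s_i,t_i,o_3)}+r_{(s_i,o_2,t_i')}-r_{(s_{i+1},t_i,t_i')}-r_{(a,o_2,o_3)} .$$
Since $|r_e|\le(\mathcal E(z)/w_e)^{1/2}$, we obtain
$$|2^{-k}y_k-1|\le|y_0-1|+\sum_{i<k}2^{-i-1}|y_{i+1}-2y_i|\le C\,\mathcal E(z)^{1/2}\sum_{i\ge0}2^{-i/2}. \tag{15}$$
This is (10).

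*Proposition 4.2(i).* Start from the exact assignment of Proposition 4.1. Give all nodes of color 0 the value 0. Give nodes of color 1 the value $N$ on axis 1 and $-N$ on axis 2. For $\theta=1$ all residuals vanish.

*Proposition 4.2(ii).* We use the random path argument familiar from electrical networks. Choose one node of color 0 from each layer, independently and uniformly. For $\theta=0$ this gives a path of $\ell+1$ boxes from $a$ to $b$. As $\ell+1$ is even, the alternating sum of their residuals is $\pm\{z(b)-z(a)\}$.

A box of color 0 lies on the path with probability $w_e/(M^2w)$. Applying the Cauchy–Schwarz inequality and taking expectations gives
$$\{z(b)-z(a)\}^2\le\frac{\ell+1}{M^2w}\,\mathcal E(z)=\frac{\ell^2(\ell+1)}{c_0^2\,\delta^\gamma}\,\mathcal E(z).$$
For large $n$ we have $\delta\ge c\,n^{-1/(\gamma+1)}$, and the claim follows.

*Proposition 4.2(iii).* An observation in the switch determines a *link*. This is $(v,v')$ for two pairs in consecutive layers, or $(a,v)$, or $(v,b)$. These links have probabilities $2w$, $Mw$ and $Mw$, whatever $\omega$ and $\theta$ are. The observed links form a graph whose vertices are $a$, $b$ and the pairs. Let $\Omega$ be the set of samples for which $a$ and $b$ are not connected in this graph.

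Fix a sample in $\Omega$. Obtain $\omega'$ from $\omega$ by flipping the bits of all pairs connected to $b$. At an observation with link $(v,v')$, $(a,v)$ or $(v,b)$, the density depends on the parameters only through $\omega_v+\omega_{v'}$, $\omega_v$ or $\omega_v+\theta$, respectively, modulo 2. At other observations it does not depend on them. Hence
$$\prod_ip_{\omega,0}(x^i)=\prod_ip_{\omega',1}(x^i).$$
The map $\omega\mapsto\omega'$ is a bijection, so the densities of $Q_0$ and $Q_1$ agree on $\Omega$. It remains to bound the probability of $\Omega^c$.

A simple path from $a$ to $b$ passes through $k\ge\ell$ pairs. For given $k$ there are at most $M(2M)^{k-1}$ such paths. The links of a path must come from distinct observations. They are therefore all observed with probability at most $(nMw)^2(2nw)^{k-1}$. Since $nMw=c_0n\delta^{\gamma+1}/\ell\le c_0$,
$$Q_\theta(\Omega^c)\le\sum_{k\ge\ell}M(4nMw)^{k+1}\le M2^{-\ell}\le1/n .\qquad∎$$

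### B.5 Proof of Theorem 3.2

The upper bound follows from Theorem 3.1.

*The term $\psi_n$.* For $q=2$ use the staircase with $N=\lfloor W\rfloor$. For $q\ge3$ use the doubling chain with $W/2<N\le W$. In both cases add the switch and take $m=m^*$.

For $\theta=1$ the hypothesis $H_0(V)$ holds, because $N\le V$. By (5), the last factor in (10) is at most $n^{\gamma/(2\gamma+2)}$. For $\theta=0$, Propositions 4.1 and 4.2 therefore give, for every $z$,
$$N\le|z(b)-z(a)-N|+|z(b)-z(a)|\le Cn^{\gamma/(2\gamma+2)}(\log n)^{3/2}\mathcal E(z)^{1/2}.$$
By (9), $D_\infty\ge c(\log n)^{-3/2}\psi_n(V)$ for every $\omega$.

The conditional law of the responses given the design is the same under both mixtures. By Proposition 4.2(iii), the maximal error probabilities of any test sum to at least $1-1/n$.

*The term $\tau_n$.* This is Ingster's argument, included for completeness. Let $p\equiv1$ and $J=\lceil n^{2/(4\beta+d)}\rceil$. Compare $m=0$ with $m=\sum_k\omega_k\varphi_k$, where the $\omega_k$ are now independent random signs and
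$$\varphi_k(x)=c_1J^{-\beta}\prod_{j=1}^d\kappa'(Jx_j-k_j),\qquad k\in\{0,\dots,J-1\}^d .$$
For small $c_1$ these regression functions satisfy (A2). They are orthogonal to all additive functions, so $D_\infty\ge c\,c_1\tau_n$.

Put $S_k=\sum_i\varphi_k(X^i)^2$. Given the design, the likelihood ratio of the mixture has second moment $\prod_k\cosh S_k$ under $m=0$. By Jensen's inequality, the Kullback–Leibler divergence of the mixture from the null is at most
$$\tfrac12E\sum_kS_k^2\le Cc_1^4J^{-4\beta}(n+n^2J^{-d})\le Cc_1^4 .$$
Here we used $J^d\le Cn$, which holds for $\beta\ge d/4$. For small $c_1$, Pinsker's inequality makes the total variation distance less than $1/2$. ∎

### B.6 Proof of Theorem 3.3 and Corollary 3.1

Place the nodes of all stages of the doubling chain once and for all. Let $p_k$ be the design of the chain of length $k$, without a switch, and let $p_\infty$ contain all stages. The weights decay geometrically and the node lengths only polynomially. Hence $p_k\to p_\infty$ uniformly together with each derivative.

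Statement (i) follows from Proposition 4.1, because values prescribed on finitely many separated intervals extend to $C^\infty$ functions. Under $p_\infty$, inequality (15) holds for every $k$. For bounded $z$ we have $2^{-k}y_k\to0$, so $\mathcal E(z)\ge c$. By (9) this proves (ii).

The laws of the samples at $(m^*,p_k)$ and $(m^*,p_\infty)$ have total variation distance at most $n\int|p_k-p_\infty|$, which tends to zero. The rejection probability at $p_\infty$ is thus a limit of numbers not exceeding $\alpha$. This proves Theorem 3.3.

For the corollary, replace each design $p$ by $(1-\eta)p+\eta$, with $0<\eta<1/2$. This density is strictly positive and satisfies (A1). The law of the sample changes by at most $n\eta$ in total variation, and $D_\infty^2$ falls by at most a factor 2. If $m^*$ had an exact additive representation with components bounded by $N$, then now $D_N^2\le\eta(1+qN)^2$.

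Part (i) follows from B.5 by taking $\eta$ small. For part (ii), apply the modification to $p_k$ and $p_\infty$. Choose first $k$ large and then $\eta$ small. The two sample laws are then arbitrarily close, while their values of $D_\infty$ differ by at least $c$. Le Cam's two-point bound completes the proof. ∎

## References

Abbe, E. and E. Boix-Adserà, 2020, An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability*, 30, 1066–1090.

Abramovich, F., I. De Feis and T. Sapatinas, 2009, Optimal testing for additivity in multiple nonparametric regression. *Annals of the Institute of Statistical Mathematics*, 61, 691–714.

Cho, Y. and M. Liu, 2026, Effect-wise inference for smoothing spline ANOVA on tensor-product Sobolev space. arXiv:2602.02753.

Dette, H., C. von Lieres und Wilkau and S. Sperlich, 2005, A comparison of different nonparametric methods for inference on additive models. *Journal of Nonparametric Statistics*, 17, 57–81.

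Fan, J. and J. Jiang, 2005, Nonparametric inferences for additive models. *Journal of the American Statistical Association*, 100, 890–907.

Ferrere, B., F. Gamboa and J.-M. Loubes, 2026, Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Härdle, W., S. Sperlich and V. Spokoiny, 2001, Structural tests in additive regression. *Journal of the American Statistical Association*, 96, 1333–1347.

Ingster, Yu.I. and I.A. Suslina, 2003, *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, New York.

Kłopotowski, A., M.G. Nadkarni and K.P.S. Bhaskara Rao, 2004, Geometry of good sets in $n$-fold Cartesian product. arXiv:math/0406571.

Mammen, E., O.B. Linton and J.P. Nielsen, 1999, The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Annals of Statistics*, 27, 1443–1490.

Mammen, E. and S. Sperlich, 2010, Backfitting tests in additive interaction models. Preprint FOR916 10-21.

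Mammen, E. and S. Sperlich, 2022, Backfitting tests in generalized structured models. *Biometrika*, 109, 137–152.

Marshall, D.E. and A.G. O'Farrell, 1983, Approximation by a sum of two algebras. The lightning bolt principle. *Journal of Functional Analysis*, 52, 353–368.

Neykov, M., S. Balakrishnan and L. Wasserman, 2021, Minimax optimal conditional independence testing. *Annals of Statistics*, 49, 2151–2177.

Romano, J.P., 2004, On non-parametric testing, the uniform behaviour of the $t$-test, and related problems. *Scandinavian Journal of Statistics*, 31, 567–584.

Shah, R.D. and J. Peters, 2020, The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48, 1514–1538.
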